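# Stable Oscillations of Gradient Descent: A Short Proof via the Legendre Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

When its step size slightly exceeds the linear stability threshold, gradient descent (GD) may settle into a stable period-2 cycle near a minimum. Mulayoff and Stich (2026) characterized this behavior by an inequality between high-order derivatives of the loss, using center manifold and normal form theory. We give a short, self-contained proof that uses neither. If $F$ is the Legendre transform of the loss and $\eta$ is the step size, then $F(g)+F(-g)-\frac{\eta}{2}\|g\|^2$, evaluated at the current gradient $g$, never increases along GD near the minimum. The nonzero critical points of this function are the period-2 cycles, and the criterion says that the fourth derivative of $F$ is positive in the sharpest direction. The proof requires a fourth derivative only at the minimizer, and it also treats the case of equality in the criterion. Finally, we obtain their sufficient condition for the stability of stochastic gradient descent (SGD) from a direct contraction estimate.

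## 1 Introduction

Neural networks are often trained with step sizes for which the sharpness of the loss hovers at or just above $2/\eta$ (Cohen et al., 2021). A minimum whose sharpness exceeds $2/\eta$ is linearly unstable, yet GD may remain close to it by alternating between two points. Chen and Bruna (2023) gave a condition for such oscillations in one dimension. Mulayoff and Stich (2026) found the criterion in every dimension, and their theorem is the subject of this paper.

Their derivation substitutes the GD map into the general theory of the flip bifurcation (Kuznetsov, 1998). It therefore rests on the center manifold theorem, the reduction principle, the normal form theorem, and the formula for the cubic coefficient of that form. Litman (2026) later constructed the cycle variationally, by eliminating its midpoint and then applying a Lyapunov–Schmidt reduction. That construction leaves the stability of the cycle to a separate argument.

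In this work, we obtain both existence and stability from one explicit function. The two points of a period-2 cycle need not be symmetric about the minimum, but their gradients are exactly opposite. We therefore use the gradient as a coordinate. The cycles then become critical points of an even potential, built from the Legendre transform of the loss. Two second-order Taylor expansions show that GD descends this potential (Lemma 4). When the criterion holds, the potential is a double well, and minimizing it produces a stable cycle (Thm. 2). No invariant manifold or branch of solutions is constructed, and the second iterate of GD is never differentiated. The only tools are the inverse function theorem, Taylor's theorem, and compactness.

We then turn to SGD. Mulayoff and Stich showed that all even moments of the error vanish when every batch is linearly stable, by analyzing an infinite-dimensional Koopman operator. We note that the classical contraction estimate gives a stronger conclusion in a few lines (Thm. 3).

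## 2 Preliminaries

We write $\mathcal D^k$ for the $k$th derivative, viewed as a symmetric multilinear form, and $[v]^j$ for its application to $j$ copies of $v$. A form with one free argument is identified with a vector, and a form with two with a matrix. As usual, a function is *four times differentiable at a point* if it is three times differentiable nearby and its third derivative is differentiable at that point. The GD map of a loss $\mathcal L$ is

$$\psi(x)=x-\eta\nabla\mathcal L(x).$$

**Definition (Stability).** A fixed point $z$ of a map $T$ is *stable* if, for every neighborhood of $z$, all orbits that start sufficiently close to $z$ remain in that neighborhood and converge to $z$.

**Definition (Stable Period-2 Cycle).** A *period-2 cycle* is a pair of distinct points exchanged by $\psi$. It is *stable* if both points are stable fixed points of $\psi^2=\psi\circ\psi$.

We verify stability with the following classical test, whose short proof is included in App. I.

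**Lemma 1 (Lyapunov's Criterion).** *Let a map $T$ and a real function $V$ be continuous near a fixed point $z$ of $T$. If $V(x)>V(z)$ and $V(T(x))<V(x)$ for all $x\ne z$ near $z$, then $z$ is stable.*

## 3 Warmup

Suppose that $\psi$ exchanges $x$ and $y$. Adding the equations $y=x-\eta\nabla\mathcal L(x)$ and $x=y-\eta\nabla\mathcal L(y)$ shows that the two gradients are $g$ and $-g$ for some $g$. The gradient of the Legendre transform $F$ is the inverse of $\nabla\mathcal L$. Hence $x-y=\eta g$ becomes $\nabla F(g)-\nabla F(-g)=\eta g$, which says that $g$ is a critical point of

$$\Phi_\eta(g)\triangleq F(g)+F(-g)-\frac{\eta}{2}\|g\|^2. \tag{1}$$

Consider the examples $f_\pm(x)=\frac12x^2\pm\frac14x^4$ of Mulayoff and Stich, whose linear stability threshold is $2$. Inverting $g=x\pm x^3$ gives $F(g)=\frac12g^2\mp\frac14g^4+O(g^6)$, so

$$\Phi_\eta(g)=-\tfrac12(\eta-2)g^2\mp\tfrac12g^4+O(g^6).$$

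Take $\eta$ slightly above $2$. For $f_-$, the potential has two wells, and GD alternates between them. For $f_+$, it is strictly concave near the origin, so there is no small cycle.

For a general univariate loss,

$$F''''(0)=\frac{3(\mathcal L''')^2-\mathcal L''\mathcal L''''}{(\mathcal L'')^5},$$

where the right-hand side is evaluated at the minimum. The condition of Chen and Bruna is thus $F''''(0)>0$. We will see that the multivariate criterion has the same meaning.

## 4 The Criterion for Stable Oscillations in Gradient Descent

We work under the hypotheses of Mulayoff and Stich. Let $x^*$ be a local minimizer of $\mathcal L:\mathbb R^d\to\mathbb R$ at which $\mathcal L$ is four times differentiable. Assume that $H=\nabla^2\mathcal L(x^*)$ is positive definite and that its largest eigenvalue $\lambda$ is simple, with unit eigenvector $v$. Set $\eta_{\rm lin}=2/\lambda$ and

$$q\triangleq 3H^{-1}\mathcal D^3\mathcal L(x^*)[v]^2,\qquad \Delta\triangleq\mathcal D^3\mathcal L(x^*)[v]^2[q]-\mathcal D^4\mathcal L(x^*)[v]^4 .$$

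Their criterion is $\Delta>0$.

**Theorem 2 (Stable Oscillations).** *Under these hypotheses, let $\eta=\eta_{\rm lin}+\varepsilon$ with $\varepsilon>0$.*

*(a) If $\Delta>0$, then for all sufficiently small $\varepsilon$, GD has a stable period-2 cycle with points*

$$x^*\pm\lambda\sqrt{3\varepsilon/\Delta}\;v+o(\sqrt\varepsilon).$$

*(b) If $\Delta<0$, then there is a fixed neighborhood of $x^*$ that contains no period-2 cycle for any sufficiently small $\varepsilon$.*

*(c) If $\Delta=0$, then for each $K>0$ and all sufficiently small $\varepsilon$, no period-2 cycle lies within distance $K\sqrt\varepsilon$ of $x^*$.*

*In particular, as $\eta\to\eta_{\rm lin}^+$, a stable period-2 cycle exists within distance $O(\sqrt\varepsilon)$ of $x^*$ if and only if $\Delta>0$.*

The original statement asserts this equivalence for cycles in the vicinity of $x^*$, without specifying a scale. Parts (a) and (b) prove it whenever $\Delta\neq0$, which is the case covered by the normal form argument.

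When $\Delta=0$, the scale cannot be omitted. For $\mathcal L(x)=\frac12x^2-\frac16x^6$ we have $\Delta=0$, and $\psi(x)=(1-\eta)x+\eta x^5$ exchanges the points $\pm(\varepsilon/\eta)^{1/4}$. Its derivative at both points is $-1+4\varepsilon$, so this cycle is stable for $0<\varepsilon<\frac12$, and it shrinks to the minimizer as $\varepsilon\to0$. The loss $\frac12x^2$ has the same derivatives at the minimizer through order four, and has no period-2 cycle for $\eta>2$. The equivalence must therefore either exclude equality or restrict the scale, and Thm. 2 establishes both versions. The proof is given in Secs. 6.1–6.3.

## 5 A Sufficient Condition for Stability of SGD

Let $\mathcal L=\frac1n\sum_{i=1}^nf_i$. For a batch $\mathcal B\subseteq[n]$ of size $B$, let $\hat{\mathcal L}_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}f_i$. SGD draws random batches $\mathcal B_t$ and iterates $x_{t+1}=x_t-\eta\nabla\hat{\mathcal L}_{\mathcal B_t}(x_t)$. A point $x^*$ is an *interpolating minimizer* if $\nabla f_i(x^*)=0$ and $\nabla^2f_i(x^*)\succ0$ for all $i$.

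**Theorem 3 (Sufficient Condition).** *Let every $f_i$ be twice differentiable at an interpolating minimizer $x^*$, and suppose that*

$$0<\eta<\min_{|\mathcal B|=B}\frac{2}{\lambda_{\max}\big(\nabla^2\hat{\mathcal L}_{\mathcal B}(x^*)\big)} .$$

*Then there are $\rho>0$ and $c\in(0,1)$ such that, whenever $\|x_0-x^*\|<\rho$, every sequence of batches gives $\|x_t-x^*\|\le c^t\|x_0-x^*\|$. Consequently, for all $k\ge2$,*

$$\mathbb E\big[\|x_t-x^*\|_k^k\big]\rho^{-k}\le c^{kt}\underset{t\to\infty}{\longrightarrow}0 .$$

Mulayoff and Stich proved the last limit for analytic $f_i$ and even $k$. The proof of Thm. 3 is given in Sec. 6.4.

## 6 Derivations

In Sec. 6.1 we show that GD descends the potential (1). In Sec. 6.2 we examine this potential near the origin, and in Sec. 6.3 we deduce Thm. 2. Section 6.4 treats SGD.

### 6.1 Gradient Descent in Gradient Coordinates

Normalize $\mathcal L(x^*)=0$. The loss is $C^2$ near $x^*$, and $H$ is invertible. By the inverse function theorem, $\nabla\mathcal L$ maps a small open neighborhood $U$ of $x^*$ bijectively onto an open ball $W$ centered at $0$, with a $C^1$ inverse $X$. Define the local Legendre transform on $W$ by

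$$F(g)=\langle g,X(g)\rangle-\mathcal L(X(g)).$$

Then $F(0)=0$, and the chain rule gives

$$\nabla F(g)=X(g),\qquad \nabla^2F(g)=\big[\nabla^2\mathcal L(X(g))\big]^{-1}.$$

The last expression is differentiable near $0$, so $X$ is twice differentiable there. That expression is then twice differentiable at $0$, so $F$ is four times differentiable at $0$. By continuity, we may shrink $W$, and $U=X(W)$ with it, so that

$$\|\nabla^2F(a)-\nabla^2F(b)\|\le\eta_{\rm lin}/2\qquad\text{for all }a,b\in W. \tag{2}$$

The potential $\Phi_\eta$ in (1) is an even function on $W$, and

$$\nabla\Phi_\eta(g)=X(g)-\eta g-X(-g)=\psi(X(g))-X(-g). \tag{3}$$

**Lemma 4 (Cycles and Descent).** *Let $\eta\ge\eta_{\rm lin}$.*

*(i) The period-2 cycles in $U$ are exactly the pairs $\{X(g),X(-g)\}$, where $g$ is a nonzero critical point of $\Phi_\eta$.*

*(ii) Suppose that $x$ and $\psi(x)$ lie in $U$, and let $g=\nabla\mathcal L(x)$ and $g'=\nabla\mathcal L(\psi(x))$. Then*

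$$\Phi_\eta(g')\le\Phi_\eta(g)-\frac\eta4\|g+g'\|^2 .$$

*Moreover, $\Phi_\eta(g')<\Phi_\eta(g)$ unless $g$ is a critical point.*

**Proof.** (i) If $g\ne0$ is critical, then so is $-g$, and (3) shows that $\psi$ exchanges $X(g)$ and $X(-g)$. Conversely, the points of a cycle have opposite gradients, as in Sec. 3. They are therefore $X(g)$ and $X(-g)$ for some $g\neq0$, and (3) vanishes at $g$.

(ii) Put $s=g+g'$, so that $-g'=g-s$ and $-g=g'-s$. By Taylor's theorem at $g$ and at $g'$, there are $a,b\in W$ with

$$
\begin{aligned}
F(-g')&=F(g)-\langle x,s\rangle+\tfrac12\nabla^2F(a)[s]^2,\\
F(-g)&=F(g')-\langle \psi(x),s\rangle+\tfrac12\nabla^2F(b)[s]^2 .
\end{aligned}
$$

Subtract these equations, and use $\psi(x)-x=-\eta g$ and $\|g'\|^2-\|g\|^2=\langle g'-g,s\rangle$. The result is

$$\Phi_\eta(g')-\Phi_\eta(g)=-\eta\langle g,s\rangle-\frac\eta2\langle g'-g,s\rangle+\frac12\big(\nabla^2F(a)-\nabla^2F(b)\big)[s]^2 .$$

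The first two terms add up to $-\frac\eta2\|s\|^2$, and the third is at most $\frac\eta4\|s\|^2$ by (2). Finally, if $s=0$, then $\psi(x)=X(-g)$, so $g$ is critical by (3). ∎

### 6.2 The Potential Near the Origin

We first identify the quantity in the criterion.

**Lemma 5 (The Criterion as a Fourth Derivative).** $\ \mathcal D^4F(0)[v]^4=\Delta/\lambda^4$.

**Proof.** Let $y(\tau)=X(\tau v)$, and differentiate $\nabla\mathcal L(y(\tau))=\tau v$ three times. At $\tau=0$, with the derivatives of $\mathcal L$ evaluated at $x^*$,

$$Hy'=v,\qquad Hy''+\mathcal D^3\mathcal L[y']^2=0,\qquad Hy'''+3\,\mathcal D^3\mathcal L[y'][y'']+\mathcal D^4\mathcal L[y']^3=0 .$$

The first two equations give $y'=v/\lambda$ and $y''=-q/(3\lambda^2)$. The inner product of the third with $v$ then gives $\lambda\langle v,y'''\rangle=\Delta/\lambda^3$. Since $X=\nabla F$, we have $\langle v,y'''\rangle=\mathcal D^4F(0)[v]^4$. ∎

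Now set

$$A=2H^{-1}-\eta_{\rm lin}I,\qquad Q=\tfrac13\mathcal D^4F(0),\qquad \kappa=Q[v]^4=\frac{\Delta}{3\lambda^4}.$$

The matrix $A$ is symmetric, and $Av=0$. Since $\lambda$ is the largest eigenvalue of $H\succ0$ and is simple, there is $\gamma>0$ with $A[w]^2\ge\gamma\|w\|^2$ for all $w\perp v$. From now on, $0<\varepsilon\le\gamma/2$.

Apply Taylor's theorem with Peano remainder to $F$, $\nabla F$ and $\nabla^2F$. The derivatives of $F$ of odd order cancel in (1), leaving

$$
\begin{aligned}
\Phi_\eta(g)&=\tfrac12(A-\varepsilon I)[g]^2+\tfrac14Q[g]^4+o(\|g\|^4),\\
\nabla\Phi_\eta(g)&=(A-\varepsilon I)g+Q[g]^3+o(\|g\|^3),\\
\nabla^2\Phi_\eta(g)&=A-\varepsilon I+3Q[g]^2+o(\|g\|^2).
\end{aligned}\tag{4}
$$

The remainders come from $F$ alone, so they do not depend on $\varepsilon$.

**Lemma 6 (Small Critical Points).** *Let $\pm ru$ be critical points of $\Phi_\eta$, where $r>0$, $\|u\|=1$ and $\langle u,v\rangle\ge0$. As $r\to0$, uniformly in $\varepsilon$ and $u$,*

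$$u=v+o(1)\qquad\text{and}\qquad\varepsilon=(\kappa+o(1))\,r^2. \tag{5}$$

*If $\kappa>0$ and $r$ is sufficiently small, then $\nabla^2\Phi_\eta(\pm ru)\succ0$.*

**Proof.** By the second line of (4),

$$(A-\varepsilon I)u=-r^2\big(Q[u]^3+o(1)\big).$$

On the invariant subspace $v^\perp$, the eigenvalues of $A-\varepsilon I$ are at least $\gamma/2$. Hence the component of $u$ in $v^\perp$ is $O(r^2)$, and $u=v+o(1)$. Taking the inner product of the same equation with $v$ gives $\varepsilon=(\kappa+o(1))r^2$.

Substituting (5) into the third line of (4) yields

$$\nabla^2\Phi_\eta(\pm ru)=A+r^2M,\qquad M=3Q[v]^2-\kappa I+o(1).$$

Here $M$ is bounded and $M[v]^2=2\kappa+o(1)$. If $\kappa>0$, there is thus a constant $C$ such that, for small $r$, all $\alpha\in\mathbb R$ and all $w\perp v$,

$$(A+r^2M)[\alpha v+w]^2\ \ge\ \kappa r^2\alpha^2-Cr^2|\alpha|\,\|w\|+\tfrac\gamma2\|w\|^2 .$$

The right-hand side is a positive definite form in $(|\alpha|,\|w\|)$ once $C^2r^2<2\kappa\gamma$. ∎

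### 6.3 Proof of Theorem 2

**Nonexistence.** By Lemma 4(i), every cycle near $x^*$ comes from a small nonzero critical point, which satisfies (5). If $\Delta<0$, then (5) forces $\varepsilon<0$ whenever $r$ is below a fixed radius. This proves (b).

If $\Delta=0$, a cycle within distance $K\sqrt\varepsilon$ of $x^*$ has $r=O(\sqrt\varepsilon)$, because $\nabla\mathcal L$ is Lipschitz near $x^*$. Then (5) reads $\varepsilon=o(\varepsilon)$, which is impossible for small $\varepsilon$. This proves (c).

**Existence.** Let $\Delta>0$, so that $\kappa>0$. For unit vectors $u$ close to $\pm v$, we have $Q[u]^4\ge\kappa/2$ and $A[u]^2\ge0$. For the remaining unit vectors, $A[u]^2$ is bounded below by a positive constant. The first line of (4), with $\varepsilon=0$, therefore gives $\Phi_{\eta_{\rm lin}}(g)>0$ for all small $g\neq0$.

Fix a closed ball in $W$, centered at $0$, on whose boundary $\Phi_{\eta_{\rm lin}}$ is positive. By Lemma 6, we may take it so small that every nonzero critical point $g$ of $\Phi_\eta$ in it satisfies

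$$\nabla^2\Phi_\eta(g)\succ0\qquad\text{and}\qquad\|g\|^2\le2\varepsilon/\kappa. \tag{6}$$

For small $\varepsilon$, the function $\Phi_\eta=\Phi_{\eta_{\rm lin}}-\frac\varepsilon2\|\cdot\|^2$ is still positive on the boundary. However, $\Phi_\eta(\tau v)=-\frac\varepsilon2\tau^2+O(\tau^4)$ is negative for small $\tau\ne0$. The minimum of $\Phi_\eta$ over the ball is therefore attained at an interior point $p\ne0$. By Lemma 4(i), $\{X(p),X(-p)\}$ is a period-2 cycle.

By (6), $p\to0$ as $\varepsilon\to0$. Hence (5) gives $p=\sqrt{\varepsilon/\kappa}\,v+o(\sqrt\varepsilon)$, after changing the sign of $p$ if necessary. Thus

$$X(\pm p)=x^*\pm H^{-1}p+o(\|p\|)=x^*\pm\lambda\sqrt{3\varepsilon/\Delta}\;v+o(\sqrt\varepsilon).$$

**Stability.** By (6), the points $\pm p$ are strict local minimizers and isolated critical points of $\Phi_\eta$. Let $z$ be either point of the cycle, and let $V=\Phi_\eta\circ\nabla\mathcal L$. For $x\ne z$ sufficiently close to $z$, we then have $V(x)>V(z)$, and $\nabla\mathcal L(x)$ is not a critical point of $\Phi_\eta$. By continuity, $x$, $\psi(x)$ and $\psi^2(x)$ all lie in $U$. Two applications of Lemma 4(ii) give

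$$V(\psi^2(x))\le V(\psi(x))<V(x).$$

By Lemma 1, $z$ is a stable fixed point of $\psi^2$. This proves (a). ∎

### 6.4 Proof of Theorem 3

Let $J_{\mathcal B}=I-\eta\nabla^2\hat{\mathcal L}_{\mathcal B}(x^*)$. Each $J_{\mathcal B}$ is symmetric with eigenvalues in $(-1,1)$, so we can choose $c$ with $\max_{\mathcal B}\|J_{\mathcal B}\|<c<1$. Since $\nabla\hat{\mathcal L}_{\mathcal B}(x^*)=0$,

$$x-\eta\nabla\hat{\mathcal L}_{\mathcal B}(x)-x^*=J_{\mathcal B}(x-x^*)+o(\|x-x^*\|).$$

There are finitely many batches. Hence there is a single $\rho>0$ such that the left-hand side has norm at most $c\|x-x^*\|$ for every $\mathcal B$ whenever $\|x-x^*\|<\rho$. Induction gives $\|x_t-x^*\|\le c^t\|x_0-x^*\|$. The moment bound follows because $\|\cdot\|_k\le\|\cdot\|_2$ for $k\ge2$. ∎

## 7 Related Work

**Oscillations through bifurcation theory.** Chen and Bruna (2023) obtained the univariate condition by studying two-step updates. The multivariate criterion is due to Mulayoff and Stich (2026), who derived it from the normal form coefficient in Kuznetsov (1998). Gan (2026) rederived this coefficient by projection on the center manifold and extended the analysis to manifolds of minimizers. Both of these works rely on the reduction principle to pass from one dimension to the full dynamics. In contrast, Lemma 4 holds in a full neighborhood of the minimum.

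**Variational descriptions of period-2 cycles.** The approach closest to ours is that of Litman (2026). He identified fixed points and period-2 cycles with the critical points of the *edge coupling* $\mathcal L(x)+\mathcal L(y)-\frac1{2\eta}\|x-y\|^2$. For $C^4$ losses, he found a reduced quartic coefficient that equals $-\Delta/6$ in our notation. From it he obtained a unique local branch of cycles, the side of the threshold on which it appears, and the amplitude law in Thm. 2(a). His branching result does not assert that the cycles are stable. Regis (2026) extended the edge coupling to momentum methods. Regis and Chewi (2026) related linear stability to the Hessian of the coupling, stating a min–max test for cycles whose two points have the same loss Hessian.

Our potential is a dual of the edge coupling in the sense of Toland (1978). Indeed, writing

$$-\tfrac1{2\eta}\|x-y\|^2=\min_g\Big(\tfrac\eta2\|g\|^2-\langle g,x-y\rangle\Big)$$

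and minimizing locally over $x$ and $y$ first leaves $-\Phi_\eta(g)$. To our knowledge, the descent inequality for $\Phi_\eta$ and the reading of the criterion as $\mathcal D^4F(0)[v]^4>0$ have not appeared before.

**Duality and Lyapunov functions.** Finding periodic orbits by minimizing a Legendre-dual functional is the idea behind the dual action principle of Clarke and Ekeland (1980). Marcus and Westervelt (1989) used a Lyapunov function involving the integral of the inverse activation to show that symmetric iterated-map networks have only fixed points and period-2 cycles as attractors. In convex optimization, GD has been analyzed in gradient coordinates by Maddison et al. (2021); see also Sakabe (2026).

**Stability of SGD.** The condition in Thm. 3 is that of Mulayoff and Stich (2026). Contractivity of a gradient step on a smooth, strongly convex function is classical (Polyak, 1987), and Hardt et al. (2016) applied it along individual SGD trajectories. Section 6.4 is a local application of this standard estimate.

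## 8 Conclusion, Limitations, and Future Directions

Although the loss need not decrease beyond the linear stability threshold, GD still descends an explicit potential near a nondegenerate minimum. The criterion for stable oscillations is the condition that the quartic term of this potential creates a double well. This gives an elementary proof under the original differentiability hypothesis.

**Limitations and future directions.** Gradient coordinates require an invertible Hessian, so the argument does not apply directly to manifolds of minimizers. When $\Delta=0$, Thm. 2 says nothing about cycles much larger than $\sqrt\varepsilon$, and Sec. 4 shows that four derivatives cannot decide whether they exist. Lemma 4, however, uses only a continuous, invertible Hessian. It may therefore be useful in that case, and also when the top eigenvalue is repeated.

## Appendix

### I Proof of Lemma 1

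Let $N$ be an arbitrarily small closed ball centered at $z$ on which the hypotheses hold. Choose an open ball $N'\subset N$, centered at $z$, with $T(N')\subset N$. The minimum $m$ of $V$ on the compact set $N\setminus N'$ exceeds $V(z)$, so $S=\{x\in N':V(x)<m\}$ is a neighborhood of $z$. If $x\in S$, then $T(x)\in N$ and $V(T(x))<m$, which forces $T(x)\in S$. Thus orbits that start in $S$ remain in $N$.

Along such an orbit, $V$ is nonincreasing and bounded below, so it converges. By continuity, every accumulation point $y\in N$ of the orbit satisfies $V(T(y))=V(y)$, and hence $y=z$. Since $N$ is compact, the orbit converges to $z$. ∎
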